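# Robust IPW Estimation Without Coarsening: A Short Proof via Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse propensity-score weighted (IPW) estimators of the average treatment effect can fail when propensity scores are inaccurate or extreme. Kalavasis, Mehrotra, and Zampetakis (COLT 2024) showed that both problems can be overcome, by an efficient and asymptotically normal estimator, if expected outcomes are Lipschitz and extreme scores are sparse and isolated. Their proof learns a fractional partition of the covariate space and uses uniform convergence to show that it generalizes.

We give a short, elementary proof of their theorem. Our estimator replaces each sample that has an extreme score by the next nearby sample that does not, and then applies IPW. The expected wait for a replacement is bounded, and both the error bound and asymptotic normality follow from this fact. The proof applies at every sample size, gives an error bound independent of the dimension, and does not need the clusters of extreme scores to be separated.

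## 1 Introduction

In an observational study, a unit with covariates $X\in\mathbb R^d$ is treated with probability $e(X)$, its *propensity score*, and only one of its two potential outcomes $Y(0),Y(1)$ is recorded. IPW estimators recover the *average treatment effect* $\tau=\mathbb E[Y(1)-Y(0)]$ by dividing each recorded outcome by the probability of recording it [HT52]. This division causes two difficulties.

**Inaccurate scores.** Usually one knows only an estimate $\hat e$ with $\|\hat e-e\|_\infty\le\varepsilon$, and small denominators magnify its error.

**Extreme scores.** Call $x$ a *$\beta$-outlier* if $e(x)(1-e(x))<\beta$. Let $\mathcal O$ be the set of $\beta$-outliers and $\rho$ its probability. Keeping the outliers can make the variance arbitrarily large, while discarding them can create a bias of order $\rho$.

Kalavasis, Mehrotra, and Zampetakis [KMZ24, Theorem 4.1] overcome both difficulties by *coarsening* the covariate space. They derive bias and variance formulas for IPW on a partition, identify a class of good partitions, and extend these notions to fractional partitions. They then show, through four lemmas and uniform convergence over balls, that a good fractional partition can be learned from half of the data. The conclusion of their theorem does not involve partitions, which suggests a question.

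> **Q.** Can the same guarantee be proved without learning a partition?

### 1.1 Our Main Result: Robust Estimation From a Bound on Waiting Times

We work under the assumptions of [KMZ24]. Distances and balls refer to a fixed, known $\ell_p$-norm, and $\mathcal D(B)$ denotes $\Pr[X\in B]$.

**Assumption 1 (Lipschitzness).** For $t\in\{0,1\}$, the function $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ is $L$-Lipschitz.

**Assumption 2 (Sparsity).** For a constant $c\in(0,1]$, every ball $B$ of diameter greater than $\alpha$ satisfies $\mathcal D(B\setminus\mathcal O)\ge c\,\mathcal D(B)$.

**Assumption 3 (Isolation).** The set $\mathcal O$ is covered by $k\ge1$ balls $B_1,\dots,B_k$ of diameter $\alpha$, with centers at pairwise distance at least $3\alpha$.

The constant $c$ is unnamed in [KMZ24], where sparsity is used in the form $\mathcal D(B\setminus\mathcal O)\ge\Omega(1)\,\mathcal D(B)$. As in that paper, asymptotic notation hides $c$.

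**Informal Theorem 1.1.** *Under Assumptions 1 to 3, there is an efficient, asymptotically normal estimator whose root-mean-squared error (RMSE) on $n$ samples is, for every $n$,*
$$O\!\left(\frac{\varepsilon}{\beta}+\rho\min\{1,\alpha L\}+\sqrt{\frac{k}{n\beta}}\right).$$

The formal version is Theorem 3.1, and the theorem of [KMZ24] is Corollary 3.2. Our algorithm differs from theirs, and we make no claim about theirs.

**The coefficient of $\varepsilon$.** Theorem 4.1 of [KMZ24] writes the first term as $O(\varepsilon)$, although their underlying Lemma 1.4 has $\varepsilon/\beta$. The constant in that $O(\varepsilon)$ must be allowed to depend on $\beta$: Appendix A shows that, under the same hypotheses, every estimator can be forced to have error $\Omega(\varepsilon/\beta)$. We display this factor throughout.

### 1.2 Other Contributions

The argument also improves the theorem in the ways listed in Table 1. In particular, it handles clusters of outliers that lie close together, a case for which [KMZ24, Section 1.1] leaves efficient computation unresolved.

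**Table 1.** Requirements for RMSE $O(\varepsilon/\beta+\rho\alpha L+1/\sqrt{n\beta})$.

| | [KMZ24] | This paper |
|---|---|---|
| Samples | $\widetilde O\big((k^3d+\log(1/\delta))/(\rho\varepsilon)^2\big)$ | $O(k/\varepsilon^2)$ |
| Failure probability | $\delta$ | $0$ |
| Time | $O(n^3)$ | $O(dn^2)$, and $O(kdn)$ in expectation |
| Separation of the $k$ balls | used | not used |

### 1.3 Related Work

*Coarse IPW estimators* [KMZ24] are the closest work, and we know of no other proof of their theorem. We take two ideas from that paper. The first is that thresholding $\hat e$ finds the outliers accurately enough. The second is that the bias is only $O(\rho\alpha L)$ if outliers borrow from a comparable mass of nearby non-outliers. There the borrowed mass is set by estimated weights. Here it is automatically right, because each outlier borrows one sample.

*Hot-deck imputation* fills in a missing survey response from a similar record, called a donor, which in the sequential variant is chosen by its position in the file [AL10]. Our estimator applies this device to IPW scores, with a caliper [CR73] defining similarity. Abadie and Imbens [AI12] obtain limit laws for matching and hot-deck estimators using martingales.

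*Extrapolation under limited overlap* using Lipschitz outcomes is studied in [AK21, KSU24, MHN25]. In particular, [MHN25] uses standard estimators where overlap is good and minimax Lipschitz extrapolation elsewhere.

*The proof techniques* have classical sources. Lemma 4.1 is a form of the covering bound for integrated inverse ball probabilities, used in kernel regression [GKKW02, Chapter 5] and under covariate shift [PMW22]. Proving a central limit theorem by passing to independent blocks goes back to Bernstein [Ber27]; see also [HR48]. Appendix A uses a standard random-sign mixture, in the spirit of [RR97, BKW23].

## 2 Preliminaries

**Setup.** The tuple $(X,Y(0),Y(1),T)$ has law $\mathcal D$, with $Y(0),Y(1)\in[-1,1]$ and $T\in\{0,1\}$. We assume *unconfoundedness*: given $X$, the treatment $T$ is independent of $(Y(0),Y(1))$. The dataset consists of $n$ independent copies $(X_i,Y_i,T_i)$ of $(X,Y(T),T)$. Put $\tau(x)=\mu_1(x)-\mu_0(x)$, so that $|\tau(x)|\le2$ and $\tau=\mathbb E[\tau(X)]$.

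The estimate $\hat e\colon\mathbb R^d\to(0,1)$ is a fixed function. Evaluating it takes unit time, and computing a distance takes $O(d)$ time.

**Consequences of sparsity.** We have $\beta\le1/4$, since otherwise every covariate is an outlier. Also, by shrinking concentric balls and using continuity of measure, Assumption 2 extends to closed balls of diameter exactly $\alpha$. We take $B_1,\dots,B_k$ to be closed.

**Central limit theorem.** We use the bounded case of Lyapunov's theorem [Bil95, Section 27].

**Fact 2.1.** *For each $n$, let $S_n$ be a finite sum of independent random variables, each bounded in absolute value by $M_n$. If $M_n/\sqrt{\operatorname{Var}S_n}\to0$, then $(S_n-\mathbb ES_n)/\sqrt{\operatorname{Var}S_n}\to\mathcal N(0,1)$ in distribution.*

## 3 Algorithmic Result and Overview

Define the set of *trusted* covariates, and the IPW *score* of a sample with a trusted covariate, by
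$$G=\{x:\hat e(x)(1-\hat e(x))\ge\beta/2\},\qquad Z_j=\frac{T_jY_j}{\hat e(X_j)}-\frac{(1-T_j)Y_j}{1-\hat e(X_j)}.$$

> **Algorithm 1 (Hot-Deck IPW).** *Input:* the dataset, $\hat e$, $\alpha$, and $\beta$.
>
> 1. For each $i\le n$, find the first $j\in\{i,\dots,n\}$ with $X_j\in G$ and $\|X_j-X_i\|\le\alpha$. Call $j$ the *donor* of $i$ and set $W_i=Z_j$. If there is no such $j$, set $W_i=0$.
> 2. Draw independent uniform signs $\xi_1,\dots,\xi_n\in\{-1,1\}$ and output $\tau_A=\frac1n\sum_{i=1}^n(W_i+\xi_i)$.

A trusted sample is its own donor, and one sample may be the donor of several others. The signs only keep the variance from degenerating (see Remark 4.4).

**Theorem 3.1 (Main Algorithmic Result).** *Suppose Assumptions 1 to 3 hold, possibly without the separation of the centers, and $\|\hat e-e\|_\infty\le\varepsilon\le\beta/2$. For every $n\ge1$, Algorithm 1 runs in $O(dn^2)$ time and*
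$$\mathbb E\big[|\tau_A-\tau|^2\big]^{1/2}\le\frac{2\varepsilon}{\beta}+2\rho\min\{\alpha L,2\}+6\sqrt{\frac{k}{cn\beta}}.\tag{1}$$
*Moreover, for fixed $\mathcal D$ and $\hat e$, as $n\to\infty$,*
$$\frac{\tau_A-\mathbb E\tau_A}{\sqrt{\operatorname{Var}\tau_A}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}\tag{2}$$

**Corollary 3.2 ([KMZ24, Theorem 4.1]).** *Suppose Assumptions 1 to 3 hold, $\|\hat e-e\|_\infty\le\varepsilon\le\beta/10$, and $\delta>0$. From $\hat e,\alpha,\beta,\varepsilon$ and $n=\widetilde\Omega\big((k^3d+\log(1/\delta))/(\rho\varepsilon)^2\big)$ samples, one can compute in $O(n^3)$ time a value $\tau_A$ that, with probability at least $1-\delta$, satisfies (2) and*
$$\mathbb E\big[|\tau_A-\tau|^2\big]^{1/2}=O\!\left(\frac\varepsilon\beta+\rho\alpha L+\frac1{\sqrt{n\beta}}\right).$$

### 3.1 Technical Overview

An outlier appears in the ball $B_\ell$ with probability at most $\mathcal D(B_\ell)$. It then waits at most $1/(c\,\mathcal D(B_\ell))$ steps on average for a donor. The two masses cancel, so each ball adds at most $1/c$ to the expected wait, however light the ball is (Step 1).

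Each $W_i$ has nearly the right mean, since only outliers are replaced and their donors are within distance $\alpha$ (Step 2). The terms $W_i$ and $W_j$ interact only if $i$ is still waiting when $j$ arrives, so the expected wait bounds the sum of the covariances (Step 3). This gives the RMSE bound (Step 4). The same covariance bound shows that long waits are negligible, which leaves a sum of independent blocks and gives normality (Step 5).

## 4 Proofs of Algorithmic Results

### 4.1 Proof of Theorem 3.1

Since $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$ and $\varepsilon\le\beta/2$, *every non-outlier is trusted*.

For the analysis, extend the dataset to an infinite i.i.d. sequence and write $\mathbf X=(X_1,X_2,\dots)$. The *wait* of sample $i$ is
$$\Delta_i=\inf\{t\ge0: X_{i+t}\in G\text{ and }\|X_{i+t}-X_i\|\le\alpha\}.$$
Thus $W_i=Z_{i+\Delta_i}$ if $\Delta_i\le n-i$, and $W_i=0$ otherwise. The waits are functions of $\mathbf X$, and they share one law, which does not depend on $n$. Let $\Delta$ have this law, and put $\kappa=k/c$.

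***Step 1 (Waits are short).***

**Lemma 4.1.** $\mathbb E[1+\Delta]\le\kappa$.

*Proof.* If $X_1\notin\mathcal O$, then $\Delta_1=0$. If $X_1\in\mathcal O\cap B_\ell$, then every point of $B_\ell\setminus\mathcal O$ is trusted and within distance $\alpha$ of $X_1$. So $\Delta_1$ is at most the wait for the next covariate in $B_\ell\setminus\mathcal O$, which, given $X_1$, is geometric with mean $1/\mathcal D(B_\ell\setminus\mathcal O)$. Summing over the balls of positive mass and using sparsity,
$$\mathbb E\Delta\le\sum_\ell\frac{\mathcal D(B_\ell\cap\mathcal O)}{\mathcal D(B_\ell\setminus\mathcal O)}\le k\cdot\frac{1-c}{c}\le\kappa-1.\qquad\square$$

The algorithm computes at most $n^2$ distances, and by Lemma 4.1 at most $\kappa n$ in expectation. This gives the running time.

***Step 2 (Each term has nearly the right mean).***

**Lemma 4.2.** *For each $i\le n$, we have $|W_i|\le2/\beta$, $\ \mathbb E[W_i^2\mid\mathbf X]\le4/\beta$, and*
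$$\big|\mathbb E[W_i\mid\mathbf X]-\tau(X_i)\big|\le\frac{2\varepsilon}\beta+2\min\{\alpha L,2\}\,\mathbf 1\{X_i\in\mathcal O\}+2\cdot\mathbf 1\{\Delta_i>n-i\}.$$

*Proof.* Condition on $\mathbf X$. If $i$ has no donor, then $W_i=0$ and the claims follow from $|\tau(X_i)|\le2$.

Otherwise the donor $j$ is determined by $\mathbf X$, and $(Y_j,T_j)$ has its usual conditional law given $X_j$. Evaluate $e,\hat e,\mu_0,\mu_1$ at $X_j$. Since $X_j\in G$,
$$\frac1{\hat e}+\frac1{1-\hat e}=\frac{1}{\hat e(1-\hat e)}\le\frac2\beta.$$
Hence $|Z_j|\le2/\beta$. Also, both $e/\hat e$ and $(1-e)/(1-\hat e)$ are at most $1+2\varepsilon/\beta\le2$, so
$$\mathbb E[Z_j^2\mid\mathbf X]\le\frac e{\hat e^2}+\frac{1-e}{(1-\hat e)^2}\le\frac4\beta.$$
By unconfoundedness,
$$\big|\mathbb E[Z_j\mid\mathbf X]-\tau(X_j)\big|=|e-\hat e|\cdot\left|\frac{\mu_1}{\hat e}+\frac{\mu_0}{1-\hat e}\right|\le\frac{2\varepsilon}\beta.$$
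Finally, $j=i$ unless $X_i\in\mathcal O$, and in all cases $|\tau(X_j)-\tau(X_i)|\le\min\{2\alpha L,4\}$. $\square$

***Step 3 (Waits control the variance).*** Let $r(t)=\mathbb E[(1+\Delta)\mathbf 1\{\Delta\ge t\}]$. By Lemma 4.1, $r(0)\le\kappa$, and $r(t)\to0$ as $t\to\infty$.

**Lemma 4.3.** *For any integers $t_1,\dots,t_n\ge0$,*
$$\operatorname{Var}\Big(\sum_{i=1}^nW_i\mathbf 1\{\Delta_i\ge t_i\}\Big)\le\frac{16}\beta\sum_{i=1}^nr(t_i).$$

*Proof.* Write $V_i=W_i\mathbf 1\{\Delta_i\ge t_i\}$. Fix $i\le j\le n$ and let $A=\{\Delta_i\ge\max(t_i,j-i)\}$. The variable
$$V_i-W_i\mathbf 1_A=V_i\mathbf 1\{\Delta_i<j-i\}$$
depends only on samples $i,\dots,j-1$, and is zero if $j=i$. The variable $V_j$ depends only on samples $j,j+1,\dots$. The two are therefore independent, and
$$|\operatorname{Cov}(V_i,V_j)|=|\operatorname{Cov}(W_i\mathbf 1_A,V_j)|\le\mathbb E\big[\mathbf 1_A|W_iW_j|\big]+\mathbb E\big[\mathbf 1_A|W_i|\big]\,\mathbb E|W_j|\le\frac8\beta\Pr[A].$$
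For the last inequality, condition on $\mathbf X$, which determines $A$, and apply Cauchy–Schwarz with the second-moment bound of Lemma 4.2.

The variance is at most $2\sum_{i\le j}|\operatorname{Cov}(V_i,V_j)|$. The lemma follows because $\sum_{u\ge0}\Pr[\Delta\ge\max(t_i,u)]=r(t_i)$. $\square$

***Step 4 (RMSE).*** Take expectations in Lemma 4.2 and average over $i$. Since $\sum_{i\le n}\Pr[\Delta>n-i]\le\min\{n,\mathbb E\Delta\}\le\sqrt{n\kappa}$, we get
$$|\mathbb E\tau_A-\tau|\le\frac{2\varepsilon}\beta+2\rho\min\{\alpha L,2\}+2\sqrt{\frac\kappa n}.$$
Lemma 4.3 with all $t_i=0$ gives
$$\operatorname{Var}\tau_A\le\frac{16\kappa}{n\beta}+\frac1n\le\frac{17\kappa}{n\beta}.$$
The RMSE is at most the absolute bias plus the standard deviation. As $2\le1/\sqrt\beta$ and $1+\sqrt{17}<6$, this proves (1).

***Step 5 (Asymptotic normality).*** Cut the indices into consecutive blocks of length $h=\lceil n^{1/3}\rceil$. Let $t_i\in\{1,\dots,h\}$ be the distance from $i$ to the first index of the next block. Write $n\tau_A=S+R$, where
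$$S=\sum_{i=1}^n\big(W_i\mathbf 1\{\Delta_i<t_i\}+\xi_i\big),\qquad R=\sum_{i=1}^nW_i\mathbf 1\{\Delta_i\ge t_i\}.$$

The $i$-th term of $S$ depends only on the samples and signs in the block of $i$. So $S$ is a sum of independent block totals, each bounded by $h(1+2/\beta)=o(\sqrt n)$. The signs are independent of the data, so $\operatorname{Var}S\ge n$. By Fact 2.1, $(S-\mathbb ES)/\sqrt{\operatorname{Var}S}\to\mathcal N(0,1)$.

By Lemma 4.3, and since $r(t)\to0$ and $h\to\infty$,
$$\operatorname{Var}R\le\frac{16}\beta\Big\lceil\frac nh\Big\rceil\sum_{t=1}^hr(t)=o(n).$$
Hence $(R-\mathbb ER)/\sqrt{\operatorname{Var}S}\to0$ in $L^2$, and $\operatorname{Var}(S+R)/\operatorname{Var}S\to1$. Slutsky's lemma gives (2), which completes the proof of Theorem 3.1. $\blacksquare$

**Remark 4.4 (Role of the signs).** If all outcomes are zero, then IPW has variance zero and the ratio in (2) is undefined. The signs let the theorem cover such distributions. Without them, (1) still holds, and (2) holds whenever $\liminf_n n\operatorname{Var}\tau_A>0$. Indeed, $\operatorname{Var}R=o(n)$ then forces $\operatorname{Var}S=\Omega(n)$, which is all that Step 5 needs.

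### 4.2 Proof of Corollary 3.2

The sample-size hypothesis gives $n=\Omega(d)$ and $n=\Omega(k/\varepsilon^2)$. By the first bound, the running time is $O(n^3)$. By the second, the last term of (1) is $O(\varepsilon/\sqrt\beta)$, which is $O(\varepsilon/\beta)$. This proves the error bound, and Theorem 3.1 gives (2).

There is no failure event, so the conclusion holds for every $\delta$. In [KMZ24], the probability $1-\delta$ refers to the first half of the dataset, and the guarantees are conditional on that half. To obtain this form as well, run Algorithm 1 on the second half alone. The conditional guarantees then hold with probability one. $\blacksquare$

## Appendix A: Formal Statement and Proof of the Lower Bound

This appendix is not used in the proofs above. It shows that the coefficient of $\varepsilon$ in Corollary 3.2 is the best possible, up to a constant.

**Proposition A.1.** *Let $0<\beta\le1/8$, $0<\varepsilon\le\beta/10$, $0<\alpha\le1$, and $n\ge1$. For every possibly randomized estimator $\tau'$, there are an unconfounded distribution and an $\hat e$ with $\|\hat e-e\|_\infty\le\varepsilon$ such that Assumptions 1 to 3 hold with $d=k=L=1$, $c=1/2$, and $\rho=1/6$, and*
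$$\Pr\big[|\tau'-\tau|\ge\varepsilon/(10\beta)\big]\ge1/3.$$

To see the consequence, take $\alpha\le\varepsilon$, $\delta=1/10$, and $n\ge1/(\beta\varepsilon^2)$ large enough for Corollary 3.2. Suppose the RMSE were $O(\varepsilon+\rho\alpha L+1/\sqrt{n\beta})$ with a constant independent of $\beta$. By Markov's inequality, the probability above would be at most $1/10+O(\beta^2)$, a contradiction for small $\beta$.

*Proof.* Put $\gamma=\varepsilon/\beta$, and choose an integer $M$ with $n^2/M+400/(\gamma^2M)\le1/6$.

**Construction.** Let $X$ have mass $1/6$ at each of $-\alpha/2,\,0,\,\alpha/2$, and mass $1/(2M)$ at each of the *far points* $2,4,\dots,2M$. Let $Y(0)=0$ everywhere, and let $Y(1)=0$ at the first three points. Set $\hat e(0)=\beta/2$, $\hat e=2\beta$ at the far points, and $\hat e=1/2$ elsewhere. Away from the far points, let $e=\hat e$. At the far points, define the following distributions.

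- Under $\mathcal D_0$, we have $e(2j)=2\beta$, and $Y(1)\in\{-1,1\}$ has mean $\gamma/2$, independently of $T$.
- Under $\mathcal D_s$, for $s\in\{-1,1\}^M$, we have $e(2j)=2\beta+s_j\varepsilon$ and $Y(1)=s_j$.

In each case the only outlier is $0$. An interval of length greater than $\alpha$ that contains $0$ also contains one of $\pm\alpha/2$, so sparsity holds with $c=1/2$. Linear interpolation makes $\mu_1$ a $1$-Lipschitz function. The average treatment effects are $\tau_0=\gamma/4$ and $\tau_s=\frac1{2M}\sum_js_j$.

**Indistinguishability.** Draw $s$ uniformly and then draw the dataset from $\mathcal D_s$. Under both this mixture and $\mathcal D_0$, a sample at a far point shows $(T,Y)=(1,y)$ with probability $(2\beta+y\varepsilon)/2$ for $y=\pm1$, and shows $(0,0)$ otherwise. Distinct far points have independent signs $s_j$. So the two laws of the dataset agree on the event that no far point repeats, and their total variation distance is at most $n^2/M$.

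**Conclusion.** If $\Pr_{\mathcal D_0}[\tau'\ge\gamma/8]\le1/2$, then under $\mathcal D_0$ the error exceeds $\gamma/8$ with probability at least $1/2$, and we are done.

Otherwise, under the mixture, $\tau'\ge\gamma/8$ with probability at least $1/2-n^2/M$. Chebyshev's inequality gives $\Pr[\tau_s>\gamma/40]\le400/(\gamma^2M)$. Thus $\tau'-\tau_s\ge\gamma/10$ with probability at least $1/3$ under the mixture, and hence under $\mathcal D_s$ for some fixed $s$. $\square$
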